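# The Bandwidth Cost of Dimensionality-Varying Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimensionality-varying diffusion runs the early steps of generation on a downsampled image, on the premise that a smaller signal is cheaper to denoise. We determine how badly this premise can fail for $d$-pixel images made of independent patches, each with polylogarithmic size and polylogarithmically many values. A fixed-dimension model denoises such images in near-linear time. Say that a network has bandwidth $w$ if at most $w$ bits must cross each unit length of the boundary of any rectangle. We prove, without complexity assumptions, that the best variational gap of the low-resolution stage is $\tilde\Theta(d/w)$ in the worst case, for $\operatorname{polylog} d\le w\le \sqrt d/\operatorname{polylog} d$. The lower bound holds for every finitely supported orthonormal stride-two filter, including average pooling, except plain subsampling, for which it is false. It covers every attenuation schedule with boundedly many turning points and bounded noise at the last upsampling, provided the step count, loss weights and network outputs are polynomially bounded. To keep the gap bounded, a U-Net of polylogarithmic depth and precision then needs a layer on which a dense convolution costs $\tilde\Omega(d^2)$. The results concern the variational bound and the low-resolution state, rather than the final image.

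## 1. Introduction

Diffusion models [1] generate an image by calling a denoising network many times, and the cost of a call grows with the number of pixels. The dimensionality-varying diffusion process (DVDP) of Zhang et al. [2] lowers this cost by attenuating fine detail until it can be dropped. Generation starts at low resolution and is upsampled at a few turning points. Their Theorem 1 shows that the error at a turning point vanishes with the attenuation coefficient, provided that the low-resolution stage has produced the correct law.

This leaves open whether the low-resolution stage can produce that law with a network comparable to one that suffices at full resolution. One might hope to prove so, at least for simple data. The downsampled image is a local linear function of the original and has a quarter as many coordinates.

In this work, we show that no such guarantee exists, and we find the worst-case loss up to logarithms for images with independent patches. A pooling window that straddles two patches adds their gray levels. We choose the levels so that the sum reveals one parity bit and hides the rest. Over many patches, these bits form a random linear system. Detecting that the system is solvable takes communication proportional to the *area* it occupies, whereas a standard U-Net supplies communication proportional to its *perimeter*.

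Under the conditions of Section 3, this gives a variational gap of $\tilde\Omega(d/w)$ at bandwidth $w$, and a blockwise denoiser matches it. On our example, any model within $o(1)$ of the best gap at its bandwidth reaches the turning point with asymptotically maximal Jensen–Shannon divergence (JSD) from the truth. The logarithmic factors are large, so the results limit general guarantees for DVDP and do not dispute the speed-ups measured in [2].

## 2. Related Work

**Varying the dimension.** Subspace diffusion [3] drops coordinates without attenuating them, and cascaded models [4] use a separate diffusion at each resolution. Karimian et al. [5] give matching bounds on the number of directions that a truncated sampler must retain under power-law spectra. The analyses in [2, 3, 5] address what is lost with the discarded coordinates. We address the cost of denoising those that remain.

**Locality of denoisers.** Coarse-graining can destroy the Gibbs property of a lattice model [6]. For diffusion models, Hu et al. [7] relate local denoising to conditional mutual information, and Xi [8] relates it to posterior correlations. These criteria concern the receptive field, which for a U-Net is the whole image. Our bound allows a global receptive field and unlimited local computation.

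**Hardness of partial observation.** The closest hardness result is due to Gupta et al. [9]. Assuming one-way functions, they construct a prior with efficient scores for which posterior sampling is intractable. Their prior contains the one-way function, and it hides bits in the phase of a discretized Gaussian, much as our gray levels hide parities. Our prior is a product of small patches, so all long-range structure is created by the downsampler. Our bound is unconditional, but applies only to networks of limited bandwidth.

**Borrowed techniques.** Laying out a linear code on a planar grid with random masks is an idea of Applebaum, Ishai and Kushilevitz [10]. Bounding cost by communication across a cut goes back to Thompson [11]. Quadratic randomized communication bounds for rank problems are due to Sun and Wang [12] and Li et al. [13], and Sherstov and Storozhenko [14] proved them for exponentially small advantage. Proposition 1 is a distributional variant of those results. We include a short proof and do not claim the phenomenon as new.

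## 3. Background

An image $x_0\in[-1,1]^{n\times n}$ has $d=n^2$ pixels with periodic indices. The downsampler $D$ is a stride-two convolution with a fixed, finitely supported filter, and $DD^\top=I$. The choice in [2] is twice the $2\times2$ average. Write $u=Dx_0$.

**The low-resolution stage.** DVDP downsamples at times $T_1<T_2<\cdots$, at most $K$ times in total, and we assume $2^K$ divides $n$. After $j\ge1$ downsamplings its forward state has the form

$$x_t^j=M_{j,t}\,u+N_{j,t}\,\epsilon,\qquad \epsilon\sim\mathcal N(0,I).\tag{1}$$

Here $M_{j,t}$ is a linear combination of the maps $(D^\top)^{i-j}D^{i-1}$, $j\le i\le K$, with coefficients set by the attenuation schedule. Place coordinate $z$ of level $j$ at pixel $2^jz$. Each coordinate of $M_{j,t}u$ then depends only on coordinates of $u$ within distance $O(1)$.

For a law $\pi$ of $u$, let $q_\pi$ be the law of the forward trajectory from $x^1_{T_1}$ onward. Let $p_\theta$ be the model's law for the same states. It starts from a centered Gaussian and uses the reverse kernels of [2], with arbitrary fixed nondegenerate covariances. The *variational gap* is

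$$G_\pi(\theta)=\mathrm{KL}(q_\pi\,\|\,p_\theta).$$

We use the same notation when $\pi$ is a law of $x_0$. By data processing, the gap of the complete model is at least $G_\pi$, whatever its full-resolution stage does.

Expanding the variational bound as in [2, Appendix A.3] gives

$$G_\pi(\theta)+I_\pi(u;x^1_{T_1})=c_0+\mathbb E_\pi\|Wu\|^2+\sum_{t>T_1}\mathbb E_\pi\big\|W_t\big(\epsilon-\epsilon_\theta(x_t,t)\big)\big\|^2.\tag{2}$$

Indeed, both sides equal $\mathbb E_\pi\,\mathrm{KL}(q(\cdot\mid u)\|p_\theta)$. The term $\|Wu\|^2$ collects the initialization and the deeper turning points. The quantities $c_0,W,W_t$ depend on neither $\pi$ nor $\theta$.

**Admissible models.** Fix constants $K\ge1$, $\sigma>0$ and $a\ge2$. A model is *admissible* if:

- after its attenuation is undone, $x^1_{T_1}$ equals $u$ plus Gaussian noise of covariance at most $\sigma^2I$;
- the number of low-resolution steps, the norms of $W$ and $W_t$, and the absolute values of the outputs of $\epsilon_\theta$ are at most $d^a$.

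We call the rescaled state in the first condition the *draft* and denote it by $y$. Asymptotic notation refers to $d\to\infty$ with the filter, $K$, $\sigma$ and $a$ fixed, uniformly over models. A tilde hides powers of $\log d$.

**Bandwidth.** Given an axis-parallel rectangle of pixels, give the input coordinates inside it to Alice and the rest to Bob. A network has *bandwidth* $w$ if, for every timestep and every rectangle of perimeter $p$, they can compute the outputs on their respective sides by exchanging at most $wp$ bits.

**Patch laws.** A law of $x_0$ is a *$P$-patch law* if the pixels can be partitioned into sets, each fitting in a $P\times P$ square, such that the restrictions of $x_0$ to these sets are independent and take at most $P^2$ values each.

## 4. Hardness Created by Downsampling

We first construct the data (Section 4.1) and identify its downsampled law (Section 4.2). We then bound the gap from both sides (Section 4.3) and explain the role of attenuation (Section 4.4).

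### 4.1. Construction of the Data

Call $D$ *plain subsampling* if its filter has a single nonzero tap. Every other filter confuses two patterns that occupy different pixels (see Appendix A.1). Put $\ell=\lceil\log^2d\rceil$.

**Lemma 1.** *Suppose $D$ is not plain subsampling. There are an even $L=\Theta(\ell^3)$, with $L\ge\ell^3$, and patterns $g,g'$ with entries in $[-1,1]$ and disjoint supports in the middle third of an $L\times L$ box, such that*

$$Dg=Dg'=\psi,\qquad \|\psi\|^2\ge8\sigma^2\ell^3.$$

*For average pooling, they can be placed on opposite sides of a vertical line, or of a horizontal line.*

If two patches write $Ng/\ell$ and $N'g'/\ell$, the downsampled image shows only $N+N'$. Let $B_\ell^z$ be the binomial law $\mathrm{Bin}(\ell,\frac12)$ conditioned on having parity $z\in\mathbb F_2$. With these laws, the sum hides the individual parities (see Appendix A.2).

**Lemma 2.** *If $N\sim B^z_\ell$ and $N'\sim B^{z'}_\ell$ are independent, the law of $N+N'$ is within $2^{-\ell}$ of $B^{z+z'}_{2\ell}$ in total variation.*

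**Notation list.** Let $w$ be an integer with $L^2\le w\le\sqrt d/(4200L^2)$.

- $k=300Lw$ is the size parameter.
- An *array* is a grid of $L\times L$ boxes with $8k+1$ rows and $12k+1$ columns.
- The image holds $N_{\rm arr}=\lfloor n/(14kL)\rfloor^2\ge1$ arrays, with corners at multiples of $14kL$.
- $\Delta=2kN_{\rm arr}\log2=\Theta\big(d/(wL^3)\big)$.

Each array has patches $(i,j)$ for $1\le i\le4k$ and $1\le j\le6k$. Patch $(i,j)$ draws three independent uniform bits $c_{ij},s_{ij},r_{ij}$. It writes $c_{ij}g/\ell$ in its center box $(2i,2j)$. In each adjacent box it writes a pattern times $N/\ell$, using a fresh $N\sim B^z_\ell$:

| Adjacent box | left | right | top | bottom |
|---|---|---|---|---|
| Pattern | $g'$ | $g$ | $g'$ | $g$ |
| Parity $z$ | $s_{ij}$ | $s_{ij}$ | $r_{ij}$ | $r_{ij}+c_{ij}s_{ij}$ |

Patches in the first column write nothing to their left, and those in the last column write nothing to their right. All remaining pixels are zero, and all patches are independent.

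Call this law $\mu$. A patch takes at most $2(\ell+1)^4$ values, so $\mu$ is a $3L$-patch law. For average pooling, use the vertical-line patterns between horizontal neighbors and the horizontal-line patterns in the top and bottom boxes. The patches can then be taken to be the squares of a regular grid of side $2L$, offset from the pooling windows by one pixel.

### 4.2. The Downsampled Law

The downsampled image is $u=\sum_\beta h_\beta\psi_\beta/\ell$. The sum runs over the boxes in use, the $\psi_\beta$ have disjoint supports, and each *level* $h_\beta$ is an integer in $[0,2\ell]$. Let $z_\beta$ be its parity.

By Lemma 2, the law of $u$ is within $d2^{-\ell}$ of the following law $\tilde\mu$. First draw the bits $z_\beta$ as under $\mu$. Then draw the levels independently:

- from $B^{z_\beta}_{2\ell}$ in boxes shared by two patches;
- from $B^{z_\beta}_\ell$ in the top and bottom rows of boxes;
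- as $h_\beta=z_\beta$ in center boxes.

Define $\nu$ in the same way, but with all the $z_\beta$ independent and uniform.

Under $\mu$, the bits of one array are the $c_{ij}$ together with

$$e_{ij}=s_{ij}+s_{i,j+1},\qquad f_{0j}=r_{1j},\qquad f_{ij}=r_{ij}+c_{ij}s_{ij}+r_{i+1,j},$$

where $r_{4k+1,j}=0$. Put $s_i=s_{i,3k}$ and $o_{ij}=s_{ij}+s_i$. The offset $o_{ij}$ is the sum of the bits $e_{i,\cdot}$ between columns $j$ and $3k$. Summing down a column cancels the $r_{ij}$, so

$$b_j:=\sum_{i=0}^{4k}f_{ij}+\sum_{i=1}^{4k}c_{ij}o_{ij}=\sum_{i=1}^{4k}c_{ij}s_i.\tag{3}$$

Thus $b=As$, where $A=(c_{ij})^\top\in\mathbb F_2^{6k\times4k}$.

The map from the patch bits to $\big(A,s,e,(f_{ij})_{i<4k}\big)$ is a bijection, so these variables are independent and uniform. We can therefore generate the bits of an array from a pair $(A,b)$: draw $e$ and $(f_{ij})_{i<4k}$ uniformly, and solve the definition of $b_j$ for $f_{4k,j}$. Taking $b=As$ gives $\tilde\mu$, and taking $b$ uniform gives $\nu$. Row $j$ of $(A,b)$ affects only box column $2j$.

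The two cases are hard to tell apart across a cut (see Appendix A.3).

**Proposition 1.** *Let $A\in\mathbb F_2^{6k\times4k}$ be uniform. Alice holds the first $3k$ rows of $(A,b)$ and Bob holds the rest. Consider a randomized protocol with at most $k^2/8$ bits whose transcript determines its decision. Its acceptance probabilities for $b=As$, with $s$ uniform, and for uniform $b$ differ by at most $2^{5-k/2}$.*

### 4.3. Error Analysis

A network of limited bandwidth therefore has almost the same loss on $\mu$ as on $\nu$, although $\mu$ has less entropy. This yields an identity for its gap (see Appendix A.5).

**Theorem 1 (Lower Bound).** *Suppose $D$ is not plain subsampling. Let $L=\Theta(\log^6d)$ be as in Lemma 1, and let $w$ be an integer with $L^2\le w\le\sqrt d/(4200L^2)$. The $3L$-patch law $\mu$ has the following properties.*

*(a) Every admissible model of bandwidth $w$ satisfies*

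$$G_\mu(\theta)=\Delta+G_\nu(\theta)+o(1),\qquad \Delta=\Theta\!\left(\frac{d}{wL^3}\right).\tag{4}$$

*In particular, $G_\mu(\theta)\ge\Delta-o(1)$.*

*(b) Some admissible model of bandwidth $w$ has $G_\mu(\theta)=\Delta+o(1)$.*

*(c) If an admissible model of bandwidth $w$ has $G_\mu(\theta)\le\Delta+\eta$, with $\eta\ge0$, then its draft satisfies*

$$\mathrm{TV}\big(p_\theta(y),q_\mu(y)\big)\ge1-\sqrt{\eta/2}-o(1).$$

The bandwidth restriction applies to each call separately. Making polynomially many calls does not reduce the gap below $\Delta-o(1)$.

Part (c) shows that the proviso in Theorem 1 of [2] cannot be removed. Applying $D$ to the upsampled state recovers $x^1_{T_1}$. Hence, when $\eta=o(1)$, the JSD at the turning point tends to its maximum $\log2$. This holds however strongly the finest detail is attenuated, since that coefficient does not enter the low-resolution stage.

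The matching upper bound holds for all patch laws (see Appendix A.4).

**Theorem 2 (Upper Bounds).** *Let the data follow any $P$-patch law, with $2\le P\le\operatorname{polylog}d$.*

*(a) A fixed-dimension diffusion with $d^2$ steps reaches noise level $\sigma$ with gap $o(1)$. It has bandwidth $O(P\ell)$ and uses $\tilde O(d)$ operations per call. The same holds for the low-resolution stage if $D$ is plain subsampling.*

*(b) For any $D$ and any integer $R$ with $P\le R\le n$, some admissible model has bandwidth $O(R\ell)$ and gap $O(dP\log P/R)$. For $R=n$ its gap is $o(1)$.*

Take $P=3L$ and $R=\Theta(w/\ell)$. For the filters and bandwidths in Theorem 1, the two theorems give

$$\sup_{3L\text{-patch laws }\pi}\ \ \inf_{\substack{\text{admissible models}\\ \text{of bandwidth }w}}G_\pi=\tilde\Theta(d/w).$$

### 4.4. Comparison with Subspace Diffusion

Without attenuation, an accurate turning point does imply a local low-resolution denoiser. Consider a $P$-patch law and subspace diffusion with one turning point. Let $x_t=x_0+\sigma_t\epsilon$, and let $x'_t$ be $x_t$ with its discarded component replaced by fresh noise.

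Suppose the laws of $x_t$ and $x'_t$ are within $\delta$ in total variation at the turning point. By data processing, this persists at higher noise levels. Since $Dx_t=Dx'_t$, their conditional laws given this common value are within $\delta$ on average. The patchwise denoiser $m(x_t)=\mathbb E[x_0\mid x_t]$ has norm at most $\sqrt d$, so

$$\mathbb E\big\|\mathbb E[u\mid Dx_t]-\mathbb E[Dm(x'_t)\mid Dx_t]\big\|^2\le4d\delta.$$

Each coordinate of the second conditional expectation depends only on inputs within distance $O(P)$.

Attenuation breaks this implication. It makes the turning point accurate at noise levels where the unattenuated detail would still be informative. In our example, that detail is what lets a denoiser treat the patches separately.

## 5. Consequences for U-Nets

By a *U-Net* we mean a network with polylogarithmically many layers and bits per activation, including the rounded input. Each layer has a stride $2^i$ and a number $C$ of channels. A site may compute any function of bounded windows in earlier layers of stride $2^{i-1}$, $2^i$ or $2^{i+1}$. It may also use $O(1)$ global sums per layer. This covers convolutions, skip connections, group normalization, and attention on grids of bounded size, which are the components of the architecture [15] used in [2].

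Such a network has bandwidth

$$\tilde O\Big(\sum_{\text{layers}}\big(1+C/2^i\big)\Big),\tag{5}$$

and Theorem 1 gives the following (see Appendix A.6).

**Corollary 1.** *Suppose $D$ is not plain subsampling, and consider admissible models whose network is a U-Net.*

*(a) If every layer has $C\le2^i\operatorname{polylog}d$, there is a $3L$-patch law on which every such model has gap $\tilde\Omega(d)$.*

*(b) There is a $3L$-patch law on which a gap of $o(\sqrt d/L)$ requires a layer with $C/2^i=\tilde\Omega(\sqrt d)$. A dense convolution from $C$ channels to $C$ channels on that layer takes $\tilde\Omega(d^2)$ multiplications.*

Part (a) includes the usual design, in which the channel count at most doubles when the resolution halves. On the same data, Theorem 2(a) attains a vanishing gap at full resolution with $\tilde O(d)$ operations per call.

## 6. Conclusion

Downsampling independent patches by any orthonormal stride-two filter of finite support, other than plain subsampling, can force a variational gap of $\tilde\Theta(d/w)$ on admissible models. A general efficiency guarantee for DVDP therefore needs an assumption on the downsampled law itself. We prove no lower bound on the error of the final image. None holds for arbitrary networks on this data, because the full-resolution stage could discard the draft and sample the patches afresh.

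# Appendix

## A. Proofs and Derivations

### A.1. Proof of Lemma 1

The condition $DD^\top=I$ says that the autocorrelation of the filter vanishes at every nonzero lag in $2\mathbb Z^2$. Suppose the filter had several taps, all in one class modulo $2\mathbb Z^2$. At the lag between its lexicographically first and last taps, the autocorrelation would equal their nonzero product. Hence the support meets at least two classes.

It follows that a $2r\times2r$ square contains at least $2r^2$ pixels whose columns in $D$ are nonzero. These columns are supported on $(r+O(1))^2$ coordinates, so they are linearly dependent for a large constant $r$. Move one nonzero term of the dependence to the other side and rescale. This gives disjointly supported $g_0,g_0'$, with entries in $[-1,1]$, such that $Dg_0=Dg'_0\ne0$.

Now sum $\Theta(\ell^3)$ translates along a line. Use a constant even spacing large enough that both the translates and their images have disjoint supports. The result has the required norm and fits in the middle third of a box of side $\Theta(\ell^3)$.

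For average pooling, take the indicators of the left and right halves of a column of windows. For a horizontal line, take the upper and lower halves of a row of windows. ∎

### A.2. Proof of Lemma 2

The generating function of $B^z_\ell$ is $2^{-\ell}\big[(1+\zeta)^\ell+(-1)^z(1-\zeta)^\ell\big]$. The product of two such functions is the generating function of $B_{2\ell}^{z+z'}$ plus

$$4^{-\ell}\big((-1)^z+(-1)^{z'}\big)(1-\zeta^2)^\ell.$$

The absolute values of the coefficients of this remainder sum to at most $2^{1-\ell}$. ∎

### A.3. Proof of Proposition 1

A uniform binary matrix with dimensions $m\ge m'$ fails to have rank $m'$ with probability at most $2^{m'-m}$, by a union bound. We use this repeatedly.

**Reduction to a sum of matrices.** Give Alice a uniform $[X|\xi]\in\mathbb F_2^{3k\times(k+1)}$. Give Bob $[Y|\xi']=[X|\xi]+Z$, where $Z$ is independent of Alice's input. In case 0, $Z$ is uniform. In case 1, $Z=[Z'|Z'v]$, with $Z'\in\mathbb F_2^{3k\times k}$ and $v\in\mathbb F_2^k$ independent and uniform.

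Using shared uniform invertible matrices $Q_1,Q_2,\Gamma$, the parties form

$$\big(Q_1[I|X]\Gamma,\ Q_1\xi\big)\qquad\text{and}\qquad\big(Q_2[I|Y]\Gamma,\ Q_2\xi'\big).$$

In case 0, the right-hand side is uniform and independent of the stacked matrix. In case 1, it is the stacked matrix times $s=\Gamma^{-1}(\xi+Xv,\,v)$, and $s$ is uniform and independent of that matrix.

Except with probability $2^{-2k}$, the matrix $X+Y$ has rank $k$. The two row spaces then have dimension $3k$ and span $\mathbb F_2^{4k}$. Invertible maps act transitively on such pairs of subspaces. So, on this event, the stacked matrix is uniform among matrices of rank $4k$ whose halves both have rank $3k$. A uniform $A$ has this form except with probability $2\cdot2^{-k}+2^{-2k}$.

In each case the constructed input is therefore within $3\cdot2^{-k}$ of the corresponding input in the proposition.

**Fourier expansion.** Let $F(Z)\in[0,1]$ be the acceptance probability given $Z$, and write

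$$F(Z)=\sum_V\hat F(V)(-1)^{\langle V,Z\rangle}.$$

Fix the randomness of the protocol and of $Q_1,Q_2,\Gamma$. The accepting set is then a disjoint union of at most $2^{k^2/8}$ product sets. Each contributes a convolution of two indicators, whose Fourier $\ell_1$ norm is at most 1 by Cauchy–Schwarz and Parseval. Hence $\sum_V|\hat F(V)|\le2^{k^2/8}$.

For $\tau\ge1$, let $\alpha_\tau$ be the sum of $\hat F(V)$ over matrices $V$ of rank $\tau$ with nonzero last column.

Given $v$ in case 1, the character of $V$ has mean 1 if every row of $V$ is $0$ or $(v,1)$, and mean 0 otherwise. For $V\ne0$, the first alternative requires rank one and a nonzero last column, and it determines $v$. The two acceptance probabilities therefore differ by exactly $2^{-k}\alpha_1$.

Let $Z_r$ be a sum of $r$ independent outer products of independent uniform vectors. Then $\mathbb E(-1)^{\langle V,Z_r\rangle}=2^{-r\operatorname{rank}V}$. Let $F^\flat$ be $F$ averaged over the last column. For every integer $r\ge0$,

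$$\Big|\sum_{\tau\ge1}\alpha_\tau2^{-r\tau}\Big|=\big|\mathbb E(F-F^\flat)(Z_r)\big|\le1.\tag{A1}$$

**Isolating the first coefficient.** Put $J=\lceil k/2\rceil+1$ and

$$\varphi(\zeta)=\prod_{i=2}^{J}\frac{\zeta-2^{-i}}{2^{-1}-2^{-i}}=\sum_r\varphi_r\zeta^r.$$

The product of the denominators is at least $2^{-J-1}$, because $\prod_{i\ge1}(1-2^{-i})>1/4$. Also $\prod_{i\ge2}(1+2^{-i})<2$, so $\sum_r|\varphi_r|\le2^{J+2}$.

We have $\varphi(1/2)=1$ and $\varphi(2^{-\tau})=0$ for $2\le\tau\le J$. For $\tau>J$,

$$|\varphi(2^{-\tau})|\le2^{J+1}\prod_{i=2}^J2^{-i}=2^{2-J(J-1)/2}\le4\cdot2^{-k^2/8}.$$

Combining the sums in (A1) with weights $\varphi_r$ gives $\big|\sum_\tau\alpha_\tau\varphi(2^{-\tau})\big|\le2^{J+2}$. Hence

$$|\alpha_1|\le2^{J+2}+4\le16\cdot2^{k/2}+4.$$

Adding the error of the reduction, the difference in the proposition is at most $16\cdot2^{-k/2}+10\cdot2^{-k}\le2^{5-k/2}$. ∎

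### A.4. Proof of Theorem 2

**Lemma 3.** *Let $v$ be a finitely valued random image at full or half resolution, with entries of size $O(1)$. Partition its coordinates into groups $B$ of diameter $O(R)$. There is an isotropic diffusion model for $v$ that ends at noise level $\sigma$, obeys the polynomial bounds of admissibility, has bandwidth $O(R\ell)$, and has gap at most*

$$\sum_BH(v_B)-H(v)+o(1).$$

*Proof.* Use noise variances $1/\gamma_i$, where $\gamma_i=i/(\sigma^2d^2)$ for $1\le i\le d^2$. Start from $\mathcal N(0,I/\gamma_1)$ and use the forward posterior covariance in each reverse kernel. Denoise each group by its posterior mean given its own noisy coordinates.

The model is a product over groups, so its gap is

$$\mathrm{KL}\Big(q\,\Big\|\,\bigotimes_Bq_B\Big)+\sum_B\mathrm{KL}(q_B\|p_B).$$

The first term is at most $\sum_BH(v_B)-H(v)$ by data processing.

For the second term, let $m_B(\gamma)$ be the minimum mean-square error in estimating $v_B$ from $\sqrt\gamma\,v_B+\epsilon$. By [16], the mutual information of this channel is $\frac12\int_0^\gamma m_B$. Equation (2) thus gives the standard formula (compare [17])

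$$2\,\mathrm{KL}(q_B\|p_B)=\gamma_1\mathbb E\|v_B\|^2+\sum_{i<d^2}(\gamma_{i+1}-\gamma_i)\,m_B(\gamma_i)-\int_0^{1/\sigma^2}m_B.$$

The grid is uniform and $m_B$ is nonincreasing, so the sum is at most the integral. The total over groups is $O(\gamma_1d)=o(1)$. The weights in (2) are $O(1)$.

Finally, clip inputs and outputs to $[-d^2,d^2]$ and round them to multiples of $2^{-\ell}$. The Jacobian of a posterior mean is $\gamma$ times the posterior covariance, which has norm $O(d)$. Together with Gaussian tails, this shows that the output changes by $d^{-\omega(1)}$ in $L^2$. So (2) changes by $o(1)$.

Across a rectangle of perimeter $p$, Alice sends her $O(Rp)$ coordinates in groups that meet both sides. Bob returns the corresponding outputs. This costs $O(R\ell p)$ bits. ∎

**Part (a).** Apply Lemma 3 to $x_0$ with the patches as groups. The entropy difference is zero. Each posterior mean is a softmax-weighted average of at most $P^2$ templates, so a call takes $\tilde O(d)$ operations. Plain subsampling preserves independence of the patches, and the same argument then applies to $u$.

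**Part (b).** Apply Lemma 3 to $u$ with rectangular blocks whose sides lie in $[R,2R]$. Call a patch *shared* if it influences more than one block, and let $S_B$ be the shared patches that influence $B$. Given all shared patches, the blocks are independent. Hence $H(u)\ge\sum_BH(u_B\mid S_B)$, and

$$\sum_BH(u_B)-H(u)\le\sum_BH(S_B).$$

The patches in $S_B$ lie within $O(P)$ of the boundary of $B$. There are thus $O(RP)$ of them, each with entropy at most $2\log P$. Summing over at most $d/R^2$ blocks gives the bound. With a single block, no patch is shared. ∎

### A.5. Proof of Theorem 1

Since $k\ge\ell\ge\log^2d$, both $2^{-\ell}$ and $2^{-k/2}$ are $d^{-\omega(1)}$.

**The losses agree.** Fix a timestep $t$, a noise vector $\epsilon$, and two coordinates $i,i'$. Let $v=\epsilon-\epsilon_\theta(x_t,t)$, whose entries are bounded by $\kappa=\|\epsilon\|_\infty+d^a$. We claim that

$$\big|\mathbb E_\mu[v_iv_{i'}]-\mathbb E_\nu[v_iv_{i'}]\big|\le2d\kappa^2\big(2^{-\ell}+2^{5-k/2}\big).\tag{A2}$$

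The first term pays for replacing $\mu$ by $\tilde\mu$. We then pass from $\tilde\mu$ to $\nu$ one array at a time. There are at most $d$ arrays, so it suffices to bound each change by $2\kappa^22^{5-k/2}$.

Give Alice and Bob the input $(A,b)$ of Proposition 1. With shared randomness they generate all the other arrays, and the bits $e$ and $(f_{ij})_{i<4k}$ of the current one. Alice's rectangle consists of the first $6k$ box columns of this array. By Section 4.2, each party knows the bits of the boxes on its own side and can draw their levels.

The patterns lie at distance at least $L/3$ from the box boundaries, while $D$ and $M_{j,t}$ have range $O(1)$. Each party can therefore compute its own coordinates of (1) without communication.

The rectangle has perimeter $(28k+2)L\le30kL$, so evaluating the network takes at most $30kLw=k^2/10$ bits. The owners of $v_i$ and $v_{i'}$ then announce independent signs with means $v_i/\kappa$ and $v_{i'}/\kappa$. They accept if the signs agree, which happens with probability $\frac12\big(1+\mathbb E[v_iv_{i'}]/\kappa^2\big)$. The protocol uses at most $k^2/10+2\le k^2/8$ bits, so Proposition 1 proves (A2).

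The same argument applies to products $u_iu_{i'}$, with no network call. Expand the quadratic forms in (2). There are polynomially many terms with polynomially bounded coefficients, and $\mathbb E\kappa^2$ is polynomially bounded. The right-hand side of (2) therefore differs by $o(1)$ between $\mu$ and $\nu$.

**The draft determines the levels.** Under either law, $\ell\langle y,\psi_\beta\rangle/\|\psi_\beta\|^2$ equals $h_\beta$ plus centered Gaussian noise of variance at most $1/(8\ell)$. Rounding recovers all levels except with probability $2de^{-\ell}$.

The image $u$ takes at most $(2\ell+1)^d$ values. Fano's inequality gives $I(u;y)=H(u)-o(1)$ under both $\mu$ and $\nu$. Applied to an optimal coupling, it also gives $H_\mu(u)=H_{\tilde\mu}(u)+o(1)$.

**The entropies differ by $\Delta$.** Under both $\tilde\mu$ and $\nu$,

$$H(u)=H(z)+\sum_\beta H(h_\beta\mid z_\beta).$$

Each individual $z_\beta$ is uniform under both laws, so the sums agree. The bits of an array are in bijection with $\big(A,b,e,(f_{ij})_{i<4k}\big)$. Their entropy under $\nu$ thus exceeds their entropy under $\tilde\mu$ by

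$$(6k-\mathbb E\operatorname{rank}A)\log2=2k\log2+O(k2^{-2k}).$$

Summing over arrays gives $I_\nu(u;y)-I_\mu(u;y)=\Delta+o(1)$. Subtracting the two instances of (2) proves part (a).

**Part (b).** Under $\nu$, the restrictions of $u$ to the boxes are independent. Lemma 3 gives an admissible model with bandwidth $O(L\ell)\le L^2\le w$ and $G_\nu=o(1)$. Now apply part (a).

**Part (c).** By (4), $G_\nu\le\eta+o(1)$. Data processing and Pinsker's inequality give

$$\mathrm{TV}\big(p_\theta(y),q_\nu(y)\big)\le\sqrt{\eta/2}+o(1).$$

Decode the first array from $y$ and test whether its system $As=b$ is solvable. This happens with probability $1-o(1)$ under $q_\mu$, and with probability at most $2^{-2k}+o(1)$ under $q_\nu$. The triangle inequality completes the proof. ∎

### A.6. Proof of Corollary 1

Fix a rectangle of perimeter $p$. Give Alice the hidden sites located inside it whose stride is at most $p$, and give Bob all the others.

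A hidden site of stride $2^i$ must be transmitted only if $2^i\le2p$ and it lies within $O(2^i)$ of the boundary. There are $O(p/2^i)$ such sites, each with $C$ channels. The input and output layers add $O(p)$ values, and each global sum requires two partial sums. This proves (5).

For part (a), the bandwidth (5) is polylogarithmic. Apply Theorem 1 with a polylogarithmic $w\ge L^2$ that exceeds it.

For part (b), take $w=\lfloor\sqrt d/(4200L^2)\rfloor$, so that $\Delta=\Theta(\sqrt d/L)$. A model with gap $o(\sqrt d/L)$ cannot have bandwidth $w$. Since its depth is polylogarithmic, (5) forces $C/2^i=\tilde\Omega(\sqrt d)$ in some layer. That layer has $\Omega(d/4^i)$ sites, so a dense convolution on it takes $\Omega(C^2d/4^i)=\tilde\Omega(d^2)$ multiplications. ∎
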